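\documentclass{amsart}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Matrix pencils and matrix polynomials with a prescribed numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\subset\CC$ be a compact region bounded by finitely many disjoint Jordan curves, which are piecewise analytic and have no cusps. We prove that $X$ is the numerical range of a monic matrix polynomial if and only if it is semialgebraic. If such a semialgebraic set is convex, then it is the numerical range of a linear pencil $\lambda A+B$, although in general not of a matrix.

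We also show that the arcs of the boundary cannot be allowed to have arbitrary singularities at their endpoints, even for convex sets.
\end{abstract}

\section{Introduction}

Let $P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0$ be a matrix polynomial with coefficients in $\CC^{N\times N}$. It is called \emph{monic} if $A_d=I$, and \emph{a linear pencil} if $d=1$. Its \emph{numerical range} is the closed set
$$W(P(\lambda))=\{\lambda\in\CC: x^*P(\lambda)x=0 \textnormal{ for some nonzero } x\in\CC^N\},$$
see \cite{LR94}. For $P(\lambda)=\lambda I-A$ this is the numerical range $W(A)$ of the matrix $A$. By the Tarski--Seidenberg theorem $W(P(\lambda))$ is \emph{semialgebraic}, i.e.\ it is described by finitely many polynomial inequalities in $\Re\lambda$ and $\Im\lambda$.

Which sets are numerical ranges? For matrices the question goes back to Kippenhahn \cite{Kip51}. Helton and Spitkovsky \cite{HS12} answered it by means of the Helton--Vinnikov theorem \cite{HV07}: up to translation, these sets are the polars of rigidly convex sets. This is a strong restriction on the algebraic curves which contain the boundary. It excludes even a half-disc.

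For pencils and polynomials many necessary conditions are known. They concern connected components, sharp points and the equation of the boundary (see e.g.\ \cite{LR94,MP97,Psa00,NP01,CNP02,RS11}). Koval and Pagacz \cite{KP22} described the extreme case: $W(\lambda A+B)=\CC$ if and only if the joint numerical range of $A$ and $B$ cannot be strictly separated from $0$. Their theorem shows that the numerical range of a pencil is governed by a convex set in $\RR^4$, rather than in the plane. In this paper we show that the two additional dimensions remove the restriction of Helton and Spitkovsky.

By \emph{an analytic arc} we mean the image of a closed interval under an injective map which is real analytic, with nonzero derivative, on a neighbourhood of that interval. \emph{A curvilinear polygon} is a nonempty compact set $X\subset\CC$, equal to the closure of its interior, whose boundary is a finite disjoint union of Jordan curves, each made of finitely many analytic arcs meeting at interior angles in $(0,2\pi)$. It may be disconnected and it may have holes. We prove the following.
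\begin{itemize}
\item A convex curvilinear polygon is the numerical range of a linear pencil if and only if it is semialgebraic (Theorem \ref{pencil}).
\item A curvilinear polygon is the numerical range of a monic matrix polynomial if and only if it is semialgebraic (Theorem \ref{monic}).
\end{itemize}
The point is that finite matrices give the set exactly. Approximation is a much easier matter: every set $\{|p|\leq1\}$, with $p$ a scalar polynomial, equals $W(p(\lambda)I-A)$ when $W(A)$ is the unit disc, and Hilbert's lemniscate theorem applies. To our knowledge no exact realization theorem for such classes of sets was known.

The proof borrows two ideas from the theory of semidefinite representations. Helton and Nie \cite{HN10} write a tangent functional as a positive quadratic form in the difference of two points. Scheiderer \cite{Sch20,Sch25} carries out such computations in the tensor square of a ring of algebraic functions. Their representations may use any number of auxiliary variables, while we have only one, the argument of $x^*P(\lambda)x$, and the boundary may have corners. For a recent construction of linear matrix inequalities without auxiliary variables, in the setting of strictly hyperbolic polynomials, see Kummer and Netzer \cite{KN26}.

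The paper is organized as follows. In Section \ref{peaks} we introduce peak systems and state the general realization theorem. Section \ref{pencils} deals with linear pencils and Section \ref{polys} with monic polynomials. There we also give a convex semialgebraic set which is not the numerical range of any matrix polynomial (Example \ref{bad}). The general theorem is proved in Section \ref{proof}.

\section{Peak systems}\label{peaks}

Let $X$ be a curvilinear polygon, $\Gamma=\partial X$ and $\Omega=(\CC\cup\{\infty\})\setminus X$. The letter $c$ denotes positive constants, which may change from line to line. We allow vertices with angle $\pi$ and assume that each Jordan curve consists of at least two arcs. We parametrize the arcs by arc length, with $X$ on the left, over pairwise disjoint closed intervals. This gives a map $\gamma:S\to\Gamma$, where $S\subset\RR$ is the union of the intervals. Every vertex has two parameters, one on the incoming and one on the outgoing arc.

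\emph{A phase} is a smooth function $\theta:S\to(-\frac\pi2,\frac\pi2)$ whose jump at every vertex (the outgoing value minus the incoming one) lies in $(0,\pi)$. For a function $f$ on $\Gamma$ and $v\in S$ we put
$$f[v]=\frac{\Re\big(e^{-i\theta(v)}f(\gamma(v))\big)}{\cos\theta(v)},\qquad f\{v\}=\Im\big(e^{-i\theta(v)}f(\gamma(v))\big).$$
For vectors and matrices this is done entrywise. Note that $1[v]=1$, and that $f(\gamma(v))=0$ if and only if $f[v]=f\{v\}=0$. At a vertex with parameters $v,v'$ this is also equivalent to $f[v]=f[v']=0$.

\begin{lemma}\label{omit}
Let $f\not\equiv0$ be a rational function without poles in $\Omega\cup\Gamma$. If $f[v]\geq0$ for all $v\in S$, then $f(\Omega)\cap(-\infty,0]=\emptyset$.
\end{lemma}
\begin{proof}
The set $f(\Gamma)$ does not meet $(-\infty,0)$. This settles the case of a constant. Otherwise $f(\Omega)$ is open and bounded, and its boundary lies in $f(\Gamma)$. So it misses the ray $(-\infty,0)$ and, being open, also the point $0$.
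\end{proof}

Let $q$ be a scalar polynomial of degree $d\geq1$ with all zeros in the interior of $X$. A real linear subspace $\V$ of $\{p/q:\deg p\leq d\}$ will be called \emph{rich} if $1\in\V$ and the map $\V\ni f\mapsto(f(z),f'(z))\in\CC^2$ is onto for every $z\in\Gamma$. \emph{A peak system in $\V$} consists of a phase $\theta$ and functions $f_t\in\V$, depending smoothly on $t\in S$, such that
\begin{gather}
f_t(\gamma(t))=0,\qquad f_t'(\gamma(t))\gamma'(t)\in ie^{i\theta(t)}(0,\infty),\label{P1}\\
f_t[s]\geq c\,|s-t|\,|\gamma(s)-\gamma(t)|\qquad\text{for all } s,t\in S.\label{P2}
\end{gather}
These conditions involve no algebra and no matrices. The next theorem replaces the infinite family $f_t$ by one finite matrix.

\begin{theorem}\label{general}
Let $X$ be a semialgebraic curvilinear polygon which has a peak system in a rich space $\V$. Then there are a phase, for a finer division of $\Gamma$ into arcs, and a matrix $F=F^T$ with entries in $\V$ such that:
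\begin{enumerate}[label=\alph*)]
\item for every nonzero complex vector $x$, the function $f=x^*Fx$ satisfies $f[v]\geq0$ for all $v$, and $f[v]>0$ for some $v$;
\item every point of $X$ which is close enough to $\Gamma$ is a zero of $x^*Fx$ for some $x\neq0$.
\end{enumerate}
\end{theorem}

We postpone the proof to Section \ref{proof}.

\section{Linear pencils with a convex numerical range}\label{pencils}

We start with two sets which cannot be obtained from monic pencils.

\begin{example}\label{halfdisc}
Neither a closed half-disc nor the set $\{x+iy:x^4+y^4\leq1\}$ is the numerical range of a matrix.
\end{example}
\begin{proof}
The support function of $W(A)$ is the largest eigenvalue of $\frac12(e^{-i\varphi}A+e^{i\varphi}A^*)$. By Rellich's theorem it is the maximum of finitely many analytic functions of $\varphi\in\RR$. For a half of the unit disc one of them would be identically $1$, so $W(A)$ would contain the whole disc. For the second set the support function is $1+\frac34|\varphi|^{4/3}+O(\varphi^2)$ near $0$, which is not such a maximum.
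\end{proof}

Both sets are covered by the following theorem.

\begin{theorem}\label{pencil}
Let $X$ be a convex curvilinear polygon. Then $X=W(\lambda A+B)$ for some matrices $A,B$ if and only if $X$ is semialgebraic. The matrices can be chosen complex symmetric.
\end{theorem}
\begin{proof}
Only sufficiency needs a proof. An ordinary convex polygon is the numerical range of a diagonal matrix. So we can assume that the curvature is positive on some closed interval $I_0$ lying in the interior of $S$. Choose a smooth $\psi:S\to\RR$ which jumps by $1$ at every vertex and satisfies $\psi'=1$ outside $I_0$. Fix an interior point $z_0$ of $X$ and let $\V=\{p/(\lambda-z_0):\deg p\leq1\}$, which is rich. Let $n=-i\gamma'$ be the outer normal. For small $\varepsilon>0$ put
$$\theta(t)=\arg\frac{n(t)}{\gamma(t)-z_0}+\varepsilon\psi(t),\qquad f_t(\lambda)=e^{i\varepsilon\psi(t)}\,\frac{\lambda-\gamma(t)}{\lambda-z_0}.$$
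The argument above lies in $(-\frac\pi2,\frac\pi2)$, by convexity. At a vertex with interior angle $\alpha\in(0,\pi]$ the jump of $\theta$ is $\pi-\alpha+\varepsilon$. So $\theta$ is a phase, and \eqref{P1} holds.

For $\gamma(s)\neq\gamma(t)$ let $b=\arg\big(\overline{n(s)}(\gamma(s)-\gamma(t))\big)$ and $\Delta=\psi(s)-\psi(t)$. By convexity $|b|\leq\frac\pi2$. Inequality \eqref{P2} is equivalent to
\begin{equation}\label{cosb}
\cos(b-\varepsilon\Delta)\geq c|s-t|.
\end{equation}
By compactness it suffices to find, for every $(s_0,t_0)\in S^2$, a neighbourhood on which \eqref{cosb} holds for all small $\varepsilon$, with $c$ depending on $\varepsilon$.

\textbf{Case 1:} $s_0=t_0$. If $t_0\in I_0$, then $\cos b\geq c|s-t|$, while $\Delta=O(|s-t|)$. If $t_0\notin I_0$, then $\Delta=s-t$ and $b$ is close to $\frac\pi2\operatorname{sgn}(s-t)$. In both situations \eqref{cosb} follows.

\textbf{Case 2:} $s_0,t_0$ are the two parameters of a vertex with angle $\alpha$. If $s_0$ is the outgoing one, then $\Delta$ is close to $1$ and $\frac\alpha2-\frac\pi2\leq b\leq\frac\pi2$ near $(s_0,t_0)$. If it is the incoming one, the same holds for $-\Delta$ and $-b$. So the cosine is bounded away from $0$.

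\textbf{Case 3:} $\gamma(s_0)\neq\gamma(t_0)$. If $|b|<\frac\pi2$ at $(s_0,t_0)$, there is nothing to prove. Otherwise the segment joining the two points lies in $\Gamma$, and it misses $\gamma(I_0)$. Hence $\Delta\neq0$ has the sign of $b$, and again the cosine is bounded away from $0$.

Thus we have a peak system. Take $F$ from Theorem \ref{general} and put $\lambda A+B=(\lambda-z_0)F(\lambda)$. By Lemma \ref{omit} and Theorem \ref{general} we get $\Gamma\subset W(\lambda A+B)\subset X$.

It remains to recall that the complement of $W(\lambda A+B)$ is connected (cf.\ \cite{Psa00,KP22}). Indeed, let $\mathcal K$ be the open convex set of those $(\mu,\nu)\in\CC^2$ for which $\mu A+\nu B$ has a positive definite Hermitian part. By the Toeplitz--Hausdorff theorem the complement is the image of the connected set $\mathcal K\setminus\{\nu=0\}$ under $(\mu,\nu)\mapsto\mu/\nu$. It contains $\CC\setminus X$ and misses $\Gamma$, so it equals $\CC\setminus X$.
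\end{proof}

\section{Monic matrix polynomials}\label{polys}

In higher degree convexity plays no role.

\begin{theorem}\label{monic}
Let $X$ be a curvilinear polygon. Then $X=W(P(\lambda))$ for some monic matrix polynomial $P(\lambda)$ if and only if $X$ is semialgebraic. The coefficients can be chosen complex symmetric.
\end{theorem}
\begin{proof}
Let $X$ be semialgebraic. Choose a phase $\theta$ which, at a vertex with interior angle $\alpha$, has the incoming value $\frac\alpha4-\frac\pi2$ and the outgoing value $\frac\pi2-\frac\alpha4$. The jump is $j=\frac{\pi+\delta}2$, where $\delta=\pi-\alpha\in(-\pi,\pi)$ is the turning angle. For $\gamma(s)\ne\gamma(t)$ put
$$R(s,t)=\Im\frac{e^{i(\theta(s)-\theta(t))}\gamma'(t)}{\gamma(s)-\gamma(t)}.$$
This function is bounded, except when $s$ and $t$ are close to the two different parameters of one vertex. There, up to a small error, $|\gamma(s)-\gamma(t)|R(s,t)=\sin(j-\phi)$ with $\phi$ between $0$ and $\delta$. So $R(s,t)\geq c/|\gamma(s)-\gamma(t)|$ for such pairs. Hence there is $\varepsilon>0$ such that $\cos\theta(s)+rR(s,t)\geq c$ for all $0\leq r\leq\varepsilon$.

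Let $\omega_t=i\gamma'(t)e^{-i\theta(t)}$. This direction points to the left of the arc, and
$$\cos\theta(s)+rR(s,t)=\Re\Big(e^{i\theta(s)}\,\frac{\gamma(s)-\gamma(t)-r\omega_t}{\gamma(s)-\gamma(t)}\Big).$$
Therefore $\gamma(t)+r\omega_t\notin\Gamma$ for $0<r\leq\varepsilon$, and $z_t=\gamma(t)+\varepsilon\omega_t$ is an interior point of $X$. Put
$$h_t(\lambda)=\frac1{\lambda-z_t},\qquad f_t(\lambda)=(\lambda-\gamma(t))h_t(\lambda).$$
These functions satisfy \eqref{P1}. They satisfy \eqref{P2} as well, because
$$\cos\theta(s)\,f_t[s]=|f_t(\gamma(s))|^2\big(\cos\theta(s)+\varepsilon R(s,t)\big).$$

We need a family with finitely many poles. On each interval of $S$ replace $t\mapsto h_t$ by its Bernstein polynomial of a high order, and redefine $f_t$ by the same formula and $\theta$ by \eqref{P1}. Then $\theta(s)$ and $h_t(\gamma(s))$ change little in $C^1$. For $s,t$ in one interval, $f_t[s]/(s-t)$ vanishes at $s=t$ and changes little in $C^1$, so $f_t[s]/(s-t)^2$ changes little uniformly. For $s,t$ in different intervals $f_t[s]/|\gamma(s)-\gamma(t)|$ changes little uniformly. Thus \eqref{P2} persists. The new $h_t$ are convex combinations of finitely many old ones, so $f_t(\infty)=1$. Let $q$ be a common denominator of degree $d\geq2$, with zeros in the interior of $X$. We have obtained a peak system in the rich space
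$$\V=\{f=p/q:\deg p\leq d,\ f(\infty)\in\RR\}.$$

Take $F$ and the new phase from Theorem \ref{general}. The points of $X$ not covered by part b) lie in a compact subset of the interior. For $z$ in this subset and small $r>0$, the three functions $1+r\zeta/(\lambda-z)$, $\zeta^3=1$, satisfy $f[v]>0$ for all $v$. The zeros of their convex combinations fill a punctured neighbourhood of $z$. We add finitely many such triples to $F$ as diagonal entries. Now part a) still holds, and all but finitely many points of $X$ are zeros of functions $x^*Fx$, $x\neq0$.

By Lemma \ref{omit} these functions omit $(-\infty,0]$ on $\Omega$. In particular the real symmetric matrix $F(\infty)$ is positive definite. Let $q_1$ be the monic least common denominator of the entries of $F$ and put
$$P(\lambda)=q_1(\lambda)F(\infty)^{-1/2}F(\lambda)F(\infty)^{-1/2}.$$
This is a monic matrix polynomial. Its numerical range is closed, lies in $X$ and contains all but finitely many points of $X$. So it equals $X$.
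\end{proof}

A semialgebraic function of class $C^\infty$ is analytic (Proposition 8.1.8 of \cite{BCR98}). Hence for smooth sets no assumption of analyticity is needed.

\begin{corollary}
Let $X$ be a nonempty compact region whose boundary is a $C^\infty$ submanifold of $\CC$. Then $X$ is the numerical range of a monic matrix polynomial if and only if it is semialgebraic. If $X$ is semialgebraic and convex, it is the numerical range of a linear pencil.
\end{corollary}

The next example shows that in Theorems \ref{pencil} and \ref{monic} it is not enough to assume analyticity in the interior of each arc.

\begin{example}\label{bad}
Let $\alpha\in(1,2)$ be rational. The convex semialgebraic set $X=\{x+iy:x\geq0,\ x^\alpha\leq y\leq1\}$ is not the numerical range of any matrix polynomial.
\end{example}
\begin{proof}
Suppose that $X=W(P(\lambda))$. Dividing by a power of $\lambda$ we can assume that $P(0)\neq0$. Let $\mathcal C$ be the compact convex set of the polynomials $\operatorname{tr}(\rho P(\lambda))$, where $\rho\geq0$ and $\operatorname{tr}\rho=1$. By the Toeplitz--Hausdorff theorem they have no zeros outside $X$. So for $f,g\in\mathcal C$ the curves on which $f/g$ is negative lie in $X$. It follows that a zero of $f\in\mathcal C$ at the corner $0$ is simple. Moreover:
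\begin{itemize}
\item[$(*)$] if $f$ has a simple zero at $z\in\partial X$, then $-g(z)/f'(z)$ lies in the tangent cone of $X$ at $z$.
\end{itemize}

Let $z_t=t+it^\alpha$ and choose $f_t=(\lambda-z_t)h_t\in\mathcal C$. Along a sequence $t\to0$ we have $h_t\to h_0$, and after scaling $P$ we can assume that $h_0(0)=1$. By $(*)$ at $z=0$ we get $-P(0)=H_1+iH_2$ with $H_1,H_2\geq0$. Since $-f_t(0)=z_th_t(0)$, the number $\arg z_t+\arg h_t(0)$ is nonnegative. It tends to $0$, so the infimum of $x^*H_2x/x^*(H_1+H_2)x$ is $0$. This infimum is attained on the orthogonal complement of $\ker(H_1+H_2)$. Thus there is $g\in\mathcal C$ with $g(0)<0$. Now $(*)$ at $z_t$ gives
$$\arctan(\alpha t^{\alpha-1})\leq\arg\frac{-g(z_t)}{h_t(z_t)}=-\arg h_t(0)+O(t)\leq\arctan(t^{\alpha-1})+O(t),$$
which is false for small $t$.
\end{proof}

\begin{remark}
For $\alpha=2$ the same set is the numerical range of a pencil, by Theorem \ref{pencil}. We do not classify the sets with singular arcs, cusps or one-dimensional parts, and our proof gives no bound for the size of the matrices.
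\end{remark}

\section{Proof of the realization theorem}\label{proof}

We cut $\Gamma$ into short arcs and make the phase algebraic on each of them. At every point $t$ we then produce two functions $f^\pm_t$ with $f_t^\pm[t]=0$ and with opposite signs of $f_t^\pm\{t\}$. They come from finitely many matrices, and their convex combination vanishes at $\gamma(t)$.

After a subdivision, $S$ will denote the disjoint union of the new closed intervals. For such an interval $J=[a,b]$ we write $a^-$ and $b^+$ for the other parameters of the vertices $\gamma(a)$ and $\gamma(b)$.

\begin{lemma}\label{phase}
Under the assumptions of Theorem \ref{general} there are a subdivision with more than $d$ vertices and a phase, analytic on each interval, such that every interval $J=[a,b]$ has the following properties.
\begin{enumerate}[label=\roman*)]
\item For each $p\in J$ there is $f_p\in\V$ which satisfies \eqref{P1} and
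$$f_p[v]\geq c|v-p|^2\quad(v\in J),\qquad f_p[v]\geq c|\gamma(v)-\gamma(p)|\quad(v\notin J).$$
\item There are a vector $\eta$ with entries in $\V$ and $\eta(\gamma(a))=0$, and a diagonal matrix $D$ with entries in $\V$ and $D[v]>0$ for all $v$, such that the functions
$$x(v)=D[v]^{-1}\eta[v],\qquad\sigma(v)=f_a[v]-x(v)^TD[v]x(v)$$
satisfy $\sigma=0$ on $J$ and $\sigma(v)\geq c|\gamma(v)-\gamma(a)|$ for $v\notin J$.
\item We have $x_1(v)=\eta_1[v]$, and $x_1'$ has no zeros on $J$. The restrictions of the entries of $x$ to $J$ generate a field $\mathbb F$ of transcendence degree one over $\RR$. It contains $v\mapsto f[v]$ for every $f\in\V$.
\item The functions $f_t^+=f_a-2x(t)^T\eta+x(t)^TDx(t)$ satisfy $f_t^+\{t\}>0$ for $a<t\leq b$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $\theta$ and $f_t$ denote the given peak system, and the new objects carry a tilde. Choose a basis $k_0=1,k_1,\dots,k_n$ of $\V$ so close to $1$ that $\Re(e^{-i\varphi}k_l(\gamma(s)))\geq c$ whenever $\varphi$ is close to $\theta(s)$. Fix an inner product on $\V$, and let $\eta_{j,t}$ be the orthogonal projection of $k_j$ onto $\{f\in\V:f(\gamma(t))=0\}$. Put
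$$\Sigma_t(\varphi,s)=\Re\big(e^{-i\varphi}f_t(\gamma(s))\big)-\varepsilon\sum_{j,l=0}^n\frac{\big(\Re(e^{-i\varphi}\eta_{j,t}(\gamma(s)))\big)^2}{\Re(e^{-i\varphi}k_l(\gamma(s)))}.$$
The sum is $O(|\gamma(s)-\gamma(t)|^2)$. So by \eqref{P2} we can fix $\varepsilon>0$ such that
\begin{equation}\label{Sigma}
\Sigma_t(\theta(s),s)\geq c|s-t||\gamma(s)-\gamma(t)|.
\end{equation}

For $s$ near $t$ the function $\Sigma_t(\varphi,s)/(s-t)$ is analytic in $(\varphi,s)$ and smooth in $t$. By \eqref{P1} it vanishes at $(\theta(t),t)$ and has a positive $\varphi$-derivative there. The implicit function theorem gives an analytic function $\theta_t(s)$, with $\theta_t(t)=\theta(t)$, such that near this point
\begin{equation}\label{factor}
\Sigma_t(\varphi,s)=(s-t)(\varphi-\theta_t(s))\,E_t(\varphi,s),\qquad E_t\geq c.
\end{equation}
For $\varepsilon=0$ the same construction gives $\beta_t(s)=\arg\big(f_t(\gamma(s))/(i(s-t))\big)$. Since $\V$ is rich, the sum in $\Sigma_t$ is at least $c(s-t)^2$ near $s=t$. Together with \eqref{Sigma} this yields
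$$\beta_t'(t)<\theta_t'(t)<\theta'(t).$$
By compactness there are $m>0$ and an arbitrarily small $\delta>0$ such that
\begin{equation}\label{slopes}
\beta_t'(s)+2m\leq\theta_{t'}'(s')\leq\theta'(s'')-2m,\qquad|\theta_t'(s)-\theta_{t'}'(s')|\leq m,
\end{equation}
whenever all the points lie in a subinterval of $S$ of length $2\delta$. We take $\delta$ smaller than the gaps of $S$.

Divide each interval of $S$ into equal pieces of length at most $h$, where $h$ is much smaller than $\delta$. On a piece $J=[a,b]$ put $\tilde\theta=\theta_a$. Then $\tilde\theta=\theta+O(h)$, $\tilde\theta(a)=\theta(a)$ and $\tilde\theta<\theta$ on $(a,b]$. So $\tilde\theta$ jumps upwards at the new vertices, and it is a phase. From now on the brackets refer to $\tilde\theta$.

i) By richness there is $\tilde f_p=f_p+O(h)$ in $\V$ which satisfies \eqref{P1} for $\tilde\theta$. We take $\tilde f_a=f_a$. If $|v-p|\geq\delta$, then \eqref{P2} gives $\tilde f_p[v]\geq(c\delta-O(h))|\gamma(v)-\gamma(p)|$. For $|v-p|\leq\delta$ define $\tilde\beta_p$ from $\tilde f_p$ as above, so that $\tilde\beta_p'=\beta_p'+O(h)$ and
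$$\cos\tilde\theta(v)\,\tilde f_p[v]=\operatorname{sgn}(v-p)\,|\tilde f_p(\gamma(v))|\sin\big(\tilde\theta(v)-\tilde\beta_p(v)\big).$$
The function $\tilde\theta-\tilde\beta_p$ is small and vanishes at $p$. By \eqref{slopes} its derivative is at least $m$, and it jumps upwards at the ends of the pieces. This gives both inequalities.

ii) Let $\eta$ and $D$ be indexed by the pairs $(j,l)$, with entries $\sqrt\varepsilon\,\eta_{j,a}$ and $k_l$, respectively. Then $\sigma(v)\cos\tilde\theta(v)=\Sigma_a(\tilde\theta(v),v)$, which vanishes on $J$. For $|v-a|\geq\delta$ the estimate follows from \eqref{Sigma}, as in i). For the remaining $v\notin J$, by \eqref{factor} and compactness, it suffices to show that $\tilde\theta<\theta_a$ on the earlier pieces and $\tilde\theta>\theta_a$ on the later ones. For $v<a$ we have $\tilde\theta(v)\leq\theta(v)<\theta_a(v)$, and also $\tilde\theta(a^-)<\theta_a(a)$. If $v$ lies in a later piece $[a',b']$, then by \eqref{slopes}
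$$\tilde\theta(v)-\theta_a(v)\geq2m(a'-a)-m(v-a')\geq m(a'-a)>0.$$

iii) By richness, some $\eta_{j,a}[v]$ has at $v=a$ a derivative bounded away from $0$, uniformly in $a$. For small $h$ this derivative has no zeros on $J$, and we list the pair $(j,0)$ first. The quotient of the entries $(j,0)$ and $(j,l)$ of $x$ is $k_l[v]$, so $\mathbb F$ contains all the functions $f[v]$. Further, $f[v]=\Re f(\gamma(v))+\tan\tilde\theta(v)\Im f(\gamma(v))$, so $\mathbb F\subset\RR(\Re\gamma,\Im\gamma,\tan\tilde\theta)$. Since $X$ is semialgebraic, $\Re\gamma$ and $\Im\gamma$ are algebraically dependent. The equation $\sigma=0$ is rational in $\Re\gamma,\Im\gamma,\tan\tilde\theta$, and by \eqref{factor} it is nontrivial in $\tan\tilde\theta$. So the transcendence degree is one.

iv) Both $x(t)$ and $\eta(\gamma(t))$ are $O(t-a)$. Hence $f_t^+\{t\}=|f_a'(\gamma(a))|(t-a)+O((t-a)^2)$, with constants independent of $h$.
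\end{proof}

From now on we use the subdivision and the phase of Lemma \ref{phase}, and we fix $J=[a,b]$. Let $\OO$ be the ring of those functions in $\mathbb F$ which are analytic on $J$, and $\OO_p$ the ring of those analytic at $p\in J$. Tensor products are taken over $\RR$, and their elements are regarded as functions of several variables. For $y\in\OO$ put $\partial y=y(s)-y(v)\in\OO\otimes\OO$. Then $\partial(yz)=y(s)\partial z+z(v)\partial y$.

\begin{lemma}\label{algebra}
\begin{enumerate}[label=\alph*)]
\item For each $y\in\OO$ the function $\partial y$ lies in the ideal $\mathcal J$ of $\OO\otimes\OO$ generated by the $\partial x_i$.
\item For each $p\in J$ there is $U\in\OO\otimes\OO$ with $U(p,p)=1$ such that every $y\in\OO$ satisfies $U\partial y=V_y\,\partial x_1$ for some $V_y\in\OO\otimes\OO$. Moreover, $V_y(p,p)=y'(p)/x_1'(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the integral closure of $\RR[x]$ in $\mathbb F$. It is a Dedekind domain, generated as an algebra by finitely many elements $y_1,\dots,y_k$ (Corollary 13.13 of \cite{Eis95}). Its elements are meromorphic and bounded on $J$, so $\mathcal R\subset\OO$. The localization of $\mathcal R$ at a point $p\in J$ is a discrete valuation ring contained in $\OO_p\neq\mathbb F$, hence equal to $\OO_p$. So for $y\in\OO$ there are finitely many $r_i\in\mathcal R$, without a common zero on $J$, such that $r_iy\in\mathcal R$. Thus $y$ is the quotient of an element of $\mathcal R$ by $\sum r_i^2$, which is a unit of $\OO$. Consequently the ideal $\mathcal I$ generated by all the $\partial y$ is generated by $\partial y_1,\dots,\partial y_k$.

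a) Choose a nonzero $r\in\RR[x]$ with $ry_i\in\RR[x]$ for all $i$. Then $r(s)\partial y_i=\partial(ry_i)-y_i(v)\partial r\in\mathcal J$, so $r(s)\mathcal I\subset\mathcal J$. Since $x_1'\neq0$ on $J$, Hermite interpolation at the zeros of $r$ writes any $y\in\OO$ as $Q(x_1)+rz$, with a polynomial $Q$ and $z\in\OO$. Therefore $\partial y=\partial Q(x_1)+r(s)\partial z+z(v)\partial r\in\mathcal J$.

b) Let $\tau=x_1-x_1(p)$, and let $\mathfrak m\subset\OO\otimes\OO$ be the ideal of the functions vanishing at $(p,p)$. Any $y\in\OO$ is of the form $y(p)+\tau z$ with $z\in\OO$, so $\partial y=\tau(s)\partial z+z(v)\partial x_1$. Thus $\mathcal I=\mathfrak m\mathcal I+(\partial x_1)$. By Nakayama's lemma (Corollary 4.7 of \cite{Eis95}) there is $U\in1+\mathfrak m$ with $U\mathcal I\subset(\partial x_1)$. To get the last formula put $v=p$, divide by $s-p$ and let $s\to p$.
\end{proof}

A scalar or matrix \emph{kernel} $M(s,t)=M(t,s)^T$ with entries in $\OO_p\otimes\OO_p$ will be called \emph{positive}, $M\succeq0$, if it is a finite sum of terms $y(s)y(t)^T$. Equivalently, its coefficient matrix with respect to a linearly independent system of functions is positive semidefinite. Sums of positive kernels, and their products with positive scalar kernels, are positive.

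Suppose that $M(s,t;v)$ is a family of kernels, expanded in a fixed linearly independent system $1,y_1,\dots,y_k$ with $y_i(p)=0$, and with coefficients continuous in $v$. The block of the coefficient matrix which belongs to the function $1$ is $M(p,p;v)$. Hence, by the Schur complement, if $M(p,p;v_*)$ is positive definite, then for large $C$ and all $v$ near $v_*$
\begin{equation}\label{schur}
M(s,t;v)+C\sum_iy_i(s)y_i(t)\,I\succeq0.
\end{equation}

Our first matrix and its kernel are
$$F_J=\begin{bmatrix}f_a&\eta^T\\ \eta&D\end{bmatrix},\qquad K^+(s,t)=\begin{bmatrix}1\\-x(s)\end{bmatrix}^TF_J\begin{bmatrix}1\\-x(t)\end{bmatrix}.$$
By Lemma \ref{phase} we have $F_J[v]\geq0$ for all $v$, and $K^+(t,t)=f_t^+$. With $\xi(s,v)=x(s)-x(v)$,
\begin{equation}\label{Kplus}
K^+(s,t)[v]=\sigma(v)+\xi(s,v)^TD[v]\,\xi(t,v)\qquad(v\in S).
\end{equation}
In particular $f_t^+[t]=0$ on $J$. For $v\notin J$ we have $\sigma(v)\geq c\,x_1(v)^2$. Since $x_1(s)=x_1(v)+\xi_1(s,v)$, we also have $x_1(s)x_1(t)\preceq2x_1(v)^2+2\xi_1(s,v)\xi_1(t,v)$. Therefore
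\begin{equation}\label{dominate}
K^+(s,t)[v]\succeq c\,\xi(s,v)^T\xi(t,v)\quad(v\in J),\qquad K^+(s,t)[v]\succeq c\,x_1(s)x_1(t)\quad(v\notin J).
\end{equation}
The main step is to construct matrices which give the opposite sign.

\begin{lemma}\label{local}
For every $p\in J$ there are a symmetric matrix $G$ with entries in $\V$, such that $G[v]\geq0$ for all $v\in S$, and a real vector function $e$, analytic near $p$, with the following property. For $t\in J$ near $p$ the function $f_t^-=e(t)^TGe(t)$ satisfies $f_t^-[t]=0$, and $f_t^-\{t\}<0$ if $t\neq b$. If $p=b$, then $f_b^-=f_b$.
\end{lemma}
\begin{proof}
By richness there is $g\in\V$ such that $g\{p\}=-1$ and $g[v]=O((v-p)^2)$ on $J$. The jumps of the phase lie in $(0,\pi)$, so $g[a^-]>0$ if $p=a$, and $g[b^+]\neq0$ if $p=b$. Put $f=f_p+\varepsilon g$ with a small $\varepsilon>0$ if $p<b$, and $f=f_b$ if $p=b$. By Lemma \ref{phase} i), $f[v]\geq c(v-p)^2$ on $J$, and $f[v]>0$ for $v\notin J$, except when $p=b$ and $v=b^+$. By \eqref{P1} the derivative of $f[v]$ vanishes at $p$.

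We first construct a symmetric $K\in\OO\otimes\OO\otimes\V$ such that
\begin{equation}\label{K}
K(p,p)=f,\qquad K(s,t)[s]=K(s,t)[t]=0\quad(s,t\in J).
\end{equation}
Lemma \ref{algebra} b) gives $U(s,t)(f[s]-f[t])=V(s,t)(x_1(s)-x_1(t))$ with $U(p,p)=1$ and $V(p,p)=0$. The function
$$U(s,t)\,(f-f[s])-V(s,t)\,(\eta_1-x_1(s))$$
satisfies \eqref{K}, and we take its symmetric part.

If $p=b$, we need one more property:
\begin{equation}\label{corner}
K(s,b)[b^+]=0\qquad(s\in J).
\end{equation}
Let $K_g$ be constructed in the same way from $g/g[b^+]$. Put $\mu(s)=K_g(s,b)[b^+]$ and $\nu(s)=K(s,b)[b^+]$, so that $\mu(b)=1$ and $\nu(b)=0$. We replace $K$ by
$$\mu(s)\mu(t)K(s,t)-\big(\nu(s)\mu(t)+\mu(s)\nu(t)\big)K_g(s,t),$$
which satisfies both \eqref{K} and \eqref{corner}.

We claim that for every $v_*\in S$ there is a scalar kernel $\kappa\succeq0$, with $\kappa(p,p)=0$ unless $p=a$, such that
\begin{equation}\label{claim}
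K(s,t)[v]+\kappa(s,t)K^+(s,t)[v]\succeq0\qquad\text{for $v$ near $v_*$}.
\end{equation}

\textbf{Case 1:} $v_*\in J$. For $v\in J$ write $K(s,t)[v]=\sum_i\alpha_i(s)\beta_i(t)\rho_i(v)$ with $\alpha_i,\beta_i,\rho_i\in\OO$. By \eqref{K} this equals $\sum_i(\alpha_i(s)-\alpha_i(v))(\beta_i(t)-\beta_i(v))\rho_i(v)$. So by Lemma \ref{algebra} a)
\begin{equation}\label{M}
K(s,t)[v]=\xi(s,v)^TM(s,t;v)\,\xi(t,v),
\end{equation}
where $M$ has entries in $\OO\otimes\OO\otimes\OO$. We can assume that $M(s,t;v)=M(t,s;v)^T$. Let $\ell$ be the line spanned by $\xi(p,v_*)$ if $v_*\neq p$, and by $x'(p)$ if $v_*=p$. Putting $s=t=p$ in \eqref{M} and using $f[v]\geq c(v-p)^2$, we see that $M(p,p;v_*)$ is positive definite on $\ell$.

There is a matrix $Z(s,v)$ over $\OO\otimes\OO$ with $Z\xi=0$ and $\ker Z(p,v_*)=\ell$. For $v_*\neq p$ take $Z=(\xi^T\xi)I-\xi\xi^T$. For $v_*=p$ take the matrix of the relations $U\xi_j-V_{x_j}\xi_1=0$ from Lemma \ref{algebra} b). Adding a large multiple of $Z(s,v)^TZ(t,v)$ to $M$ preserves \eqref{M} and makes $M(p,p;v_*)$ positive definite. Now \eqref{schur} and the first inequality in \eqref{dominate} give \eqref{claim}.

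\textbf{Case 2:} $v_*\notin J$ and $f[v_*]>0$. By \eqref{schur}, for $v$ near $v_*$ we have
\begin{equation}\label{scalar}
K(s,t)[v]+C\sum_iy_i(s)y_i(t)\succeq0,\qquad y_i(p)=0.
\end{equation}
The only zero of $x_1$ on $J$ is the simple zero at $a$. So the functions $y_i/x_1$ belong to $\OO_p$, and they vanish at $p$ unless $p=a$. By the second inequality in \eqref{dominate} we can take for $\kappa$ a large multiple of $\sum_iy_i(s)y_i(t)/(x_1(s)x_1(t))$.

\textbf{Case 3:} $p=b$ and $v_*=b^+$. Expand $K(s,t)[v]$ in a system $1,y_1,\dots,y_k$ as above. The first entry of the coefficient matrix is $f_b[v]\geq c|v-b^+|$. By \eqref{corner} the other entries of the first row are $O(|v-b^+|)$. Hence \eqref{scalar} holds again, and we finish as in Case 2.

This proves the claim. Since $S$ is compact and $K^+[v]\succeq0$, a finite sum $\kappa$ of such kernels satisfies \eqref{claim} for all $v\in S$. Write
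$$K(s,t)+\kappa(s,t)K^+(s,t)=e(s)^TGe(t),$$
where the entries of $e$ are linearly independent elements of $\OO_p$ and $G$ is symmetric with entries in $\V$. Then \eqref{claim} says that $G[v]\geq0$. By \eqref{K} and \eqref{Kplus}, $f_t^-[t]=0$.

If $p<b$, then $\kappa(p,p)f_p^+\{p\}=0$, because $f_a^+\{a\}=0$. So $f_p^-\{p\}=-\varepsilon$, and the sign persists near $p$. Let $p=b$. Then $f_b^-=f_b$ and $\kappa(t,t)=O((b-t)^2)$. By \eqref{K} and \eqref{corner} the function $K(s,t)$ vanishes at the point $\gamma(b)$ whenever $t=b$ and, by symmetry, whenever $s=b$. Hence $f_t^-(\gamma(b))=O((b-t)^2)$, and
$$f_t^-(\gamma(t))=f_b'(\gamma(b))\gamma'(b)(t-b)+O((b-t)^2).$$
By \eqref{P1} we get $f_t^-\{t\}<0$ for $t<b$ close to $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Cover each interval $J$ by finitely many neighbourhoods from Lemma \ref{local}, of which only the one belonging to $p=b$ contains $b$. Let $F$ be the direct sum of the corresponding matrices $G$, of all the matrices $F_J$, and of the constant $1$. Then $F[v]\geq0$ for all $v$.

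Suppose that a real vector $y$ lies in the kernel of every $F[v]$. Then the entries of $Fy$ vanish at all the vertices. There are more than $d$ of them, so $Fy\equiv0$. We compress $F$ to the orthogonal complement of such vectors. This does not change the set of nonzero functions $x^*Fx$. Since $F$ is symmetric, $x^*Fx=(\Re x)^TF(\Re x)+(\Im x)^TF(\Im x)$, and part a) follows.

To prove b), glue the local families $f_t^-$ on $J$ by a partition of unity. We get a continuous family with $f^-_t[t]=0$, $f_t^-\{t\}<0$ for $t<b$, and $f_b^-=f_b$. Put
$$g_t=\frac{f_t^+\{t\}\,f_t^--f_t^-\{t\}\,f_t^+}{f_t^+\{t\}-f_t^-\{t\}}\qquad(t\in J).$$
This is a continuous family of convex combinations, with $g_t(\gamma(t))=0$, $g_a=f_a$ and $g_b=f_b$. At each vertex we join $f_b$ to $f_{b^+}$ by a segment. In this way we obtain, for every component $\Gamma_1$ of $\Gamma$, a loop of functions $g$ whose zero $z$ travels once around $\Gamma_1$. Each function $g+\tau$, $\tau\geq0$, is of the form $x^TFx$ with $x\neq0$, because its terms come from different summands of $F$.

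We check that $z$ is the only zero of $g$ on $\Gamma$ and that it is simple. At a vertex both facts follow from Lemma \ref{phase} i), which gives $g[v]\geq c|\gamma(v)-z|$ on at least one of the two adjacent arcs. For $a<t<b$ the function $f_t^+$ enters $g_t$ with a positive weight. So by \eqref{Kplus} we have $g_t[v]>0$ for $v\neq t$, and $g_t[v]\geq c(v-t)^2$ on $J$. If the zero were multiple, then $g_t(\lambda)=w(\lambda-z)^2+\dots$ with $\Re(e^{-i\theta(t)}w\gamma'(t)^2)>0$. Then $w\gamma'(t)^2\notin(-\infty,0]$, so the curve through $z$ on which $g_t\leq0$ would cross $\Gamma$ transversally and enter $\Omega$. This contradicts Lemma \ref{omit}.

Thus the functions $g(\lambda)/(\lambda-z)$ have no zeros in a thin connected neighbourhood of $\Gamma_1$. For $\lambda\notin\Gamma_1$ in this neighbourhood, the winding number of the loop of values $g(\lambda)$ around $0$ therefore differs by a constant from the winding number of $\Gamma_1$ around $\lambda$. It is $0$ on the side of $\Omega$, by Lemma \ref{omit}. Hence it is $\pm1$ on the side of $X$. For $\lambda$ on that side, $g(\lambda)+\tau=0$ for some $g$ in the loop and some $\tau>0$. This proves b).
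\end{proof}

\end{document}
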